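\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{A Reciprocity Obstruction to Plug-and-Play Frequency Regulation in Lossless Multi-Area Power Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which steady-state objectives of secondary frequency control allow arbitrary damped synchronous machines to be connected without retuning. The setting is the lossless structure-preserving model near a normal operating point. Controllers may be centralized and know the network exactly, but they treat the power of a new machine as load. First, with assignable injections, a smooth and exponentially convergent angle and frequency feedback can be plug-and-play if and only if its steady-state load-to-angle map can be made reciprocal. On no network can such a feedback hold a tie-line schedule. Second, the obstruction reaches every causal controller whose errors are proportional to the load ramp rate. If each area has two boundary buses and an interior bus, then for almost all participation factors, suitable machines with natural frequency of order $\Omega$ have their energy amplified by a factor at least of order $(\tau\Omega)^{-2}$, where $\tau$ is the time constant of the controller. Third, among nonnegative dispatch rules that share each load with at least two other buses, exactly those with a single system-wide pool are admissible on all networks. Finally, given local parameter bounds, a distributed controller locally stabilizes the multi-area optimum without exact inertia values.
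\end{abstract}

\section{Introduction}
Secondary frequency control has three tasks. It returns the frequency to its nominal value, it shares a load change economically, and it keeps the net export of each control area on schedule. Automatic generation control (AGC) performs them slowly, on a grid whose composition is fairly well known. As converters and controllable loads spread, much faster control becomes possible, while the connected inertia becomes harder to know. This makes it desirable to have controllers whose stability does not depend on which machines are connected.

Existing designs fall into three groups. The first group treats the grid as one area \cite{zmd,trip,gb}. Its energy-function proofs are valid for all positive inertia and damping values, but tie-line schedules are not enforced. The second group uses primal-dual dynamics, which can enforce schedules \cite{mzl,lww}. These designs measure the demand or reconstruct it from a model of the bus \cite{kasis}. The third group certifies AGC itself, either when it is sufficiently slow \cite{sp} or by tests on local models \cite{pm}. Yang, Liu, Tang and Hill \cite{src} drew attention to the gap between the first two groups. They gave a fully distributed multi-area controller that tolerates uncertain damping. It still uses the exact inertias, and they left robustness to inertia as an open problem \cite[Remark 8]{src}.

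All of these works give sufficient conditions for particular controllers. We show that the gap comes from the control objective. Under area-wise dispatch, a load at one bus and a load at another do not move each other's angles symmetrically, and machines can draw energy from this asymmetry. The contributions, all for the lossless model near an operating point, are as follows.

(i) On a given network with assignable injections, we characterize the dispatch rules that have a smooth plug-and-play controller (Theorem \ref{t1}). A rule that holds a flow fixed never has one. If the tie lines of an area end at generator buses, a large enough increase of inertia already destabilizes every smooth controller that holds its schedule (Corollary \ref{c1}).

(ii) We prove a speed limit for all causal controllers with a finite ramp-following error (Theorem \ref{t2}). It applies for almost all participation factors whenever each area has two boundary buses and an interior bus. Thus a separation of time scales, shown to be sufficient for AGC in \cite{sp}, is necessary for bounded transients with unknown machines.

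(iii) We classify the nonnegative rules that are admissible on all networks, assuming that each load is shared with at least two other buses (Theorem \ref{t3}). Each bus may keep part of its own load, and the rest must enter one common pool.

(iv) Under local parameter bounds we give a distributed multi-area controller that needs no exact inertia, damping or turbine data (Theorem \ref{t4}). Together with (i), this answers the robustness question for the multi-area objective: an inertia bound suffices, and for smooth controllers it cannot in general be dropped.

The closest general results are converse theorems for passive \cite{ch,kv} and negative imaginary \cite{kzl} systems, the latter having symmetric static gains \cite{lp}. They require stability against all multiport environments in a class, whereas we use only uncoupled second-order machines. The instability mechanism is flutter under circulatory forces, which is classical in mechanics \cite{zie}. Lemma \ref{l4} is a case of a theorem of Al Ahmadieh \cite{aa}. To our knowledge, (i)--(iii) are new.

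Section II gives the model and the two classes of controllers. Section III contains the main results. Section IV works out examples, and Section V concludes.

\textit{Notations:} The vector of ones is $1$, and $\jj$ is the imaginary unit. We write $|\cdot|$ for the maximum norm and $\|f\|_t$ for the essential supremum of $|f|$ on $[0,t]$. The principal submatrix of $H$ on an index set $S$ is $H_S$. A tilde denotes the deviation from the operating point. The letter $K$ denotes a positive constant that may change between occurrences.

\section{Problem Formulation}
As in \cite{src}, consider a connected lossless network with $n$ buses and fixed voltage magnitudes,
\begin{equation}\label{model}
\begin{split}
\dot\theta_i&=\omega_i,\qquad M_i\dot\omega_i=-D_i\omega_i+p_i-r_i-P_i(\theta),\\
P_i(\theta)&=\sum\nolimits_j\Gamma_{ij}\sin(\theta_i-\theta_j).
\end{split}
\end{equation}
Here $D_i>0$, with $M_i>0$ at generator buses and $M_i=0$ at load buses. The coefficient $\Gamma_{ij}=\Gamma_{ji}$ is positive on lines and zero otherwise. Any bus may carry an uncontrollable load $r_i$. The controllable injection $p_i$ is generation minus controllable load. Until Section III-D, turbines and governors are counted as part of the controller.

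An \emph{operating point} is an equilibrium $(\theta^*,p^*,r^*)$ with $|\theta_i^*-\theta_j^*|<\pi/2$ on every line. The Jacobian $L$ of $P$ at $\theta^*$ is the Laplacian of a connected weighted graph, and every such Laplacian occurs with $\theta^*=0$. Let $U$ be the function with $\nabla U=P(\theta)-P(\theta^*)$ and $U(\theta^*)=0$. It is locally positive definite modulo a common shift of the angles. Put $\rho=r-r^*$.

A \emph{dispatch rule} is a real matrix $A$ with $1^TA=1^T$. It prescribes the steady state $\omega=0$, $\tilde p=A\rho$ to first order in $\rho$. Equivalently,
\begin{equation}
L\tilde\theta+B\rho=0,\qquad B=I-A.
\end{equation}
For areas $\mathcal N_1,\dots,\mathcal N_k$, the optimization problem in \cite{src} reduces to
\begin{equation}\label{olfc}
\min\sum_iF_i(p_i)\quad\text{s.t.}\quad\sum_{i\in\mathcal N_\ell}(p_i-r_i)=P_{t_\ell},\ \ \ell=1,\dots,k,
\end{equation}
where the $F_i$ are strongly convex $C^2$ costs and the schedules $P_{t_\ell}$ sum to zero. At the optimum, marginal costs agree within each area. Differentiating gives
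\begin{equation}\label{area}
A_{ij}=\begin{cases}a_i,&i,j\text{ in the same area},\\0,&\text{otherwise}.\end{cases}
\end{equation}
The participation factors $a_i>0$ are proportional to $1/F_i''(p_i^*)$ and sum to one in each area. For $k\ge2$ we call \eqref{area} an \emph{area rule}. A \emph{pool rule} is one with
\begin{equation}\label{pool}
B=(I-a1^T)W,\quad 1^Ta=1,\quad W=\diag(w_i),\ w_i>0.
\end{equation}
Bus $j$ keeps the share $1-w_j$ of its own load and passes the rest to a pool divided in the proportions $a$. System-wide economic dispatch is the case $W=I$.

We now connect uncontrolled machines at a set $S$ of buses:
\begin{equation}\label{mach}
m_i\ddot\delta_i+d_i\dot\delta_i=\rho_i=b_i\sin(\theta_i-\delta_i),\quad i\in S,
\end{equation}
where $m_i,d_i,b_i>0$, and $\rho_i=0$ outside $S$. Each machine is one more bus of type \eqref{model} behind a line, for example a synchronous condenser. It leaves the operating point unchanged. The machine energy is
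\[
E=\sum_{i\in S}E_i,\quad E_i=\tfrac12m_i\dot\delta_i^2+b_i\big(1-\cos(\theta_i-\delta_i)\big).
\]
\emph{Rescaling by} $\Omega>0$ replaces $(m_i,d_i,b_i)$ by $(m_i/\Omega^2,d_i/\Omega,b_i)$. This multiplies natural frequencies by $\Omega$ and preserves damping ratios.

\begin{definition}\label{d1}
A \emph{smooth controller} is a finite-dimensional, time-invariant system that generates $p$ from $\theta$ and $\omega$, with the following properties. Without machines, the closed loop is locally a $C^2$ equation $\dot x=f(x,\rho)$, where $f(0,0)=0$ and $x$ consists of $\tilde\theta$, the generator frequencies and the controller states. Its Jacobian has no eigenvalue with positive real part. The linearized transfer matrix $-H(s)$ from $\rho$ to $\tilde\theta$ has all its poles in $\re s<0$.

The controller \emph{implements} $A$ if $LH(0)=B$. It is \emph{plug-and-play} if the operating point is Lyapunov stable for every choice of machines \eqref{mach}.
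\end{definition}

Line flows are functions of $\theta$, so flow measurements are included. If the linearized controller is $\tilde p=-\Xi(s)\tilde\theta$, then $(Ms^2+Ds+L+\Xi)H=I$ with $M=\diag(M_i)$ and $D=\diag(D_i)$. Hence $\det H\not\equiv0$.

The second class is defined by performance alone. Its members may be nonsmooth, time-varying or infinite-dimensional, and may measure $\rho$.

\begin{definition}\label{d2}
A causal controller \emph{tracks} $A$ with constants $\gamma,\tau>0$ if there are $\varepsilon_0>0$ and a nondecreasing function $\varpi(x)=o(x)$, $x\to0$, with the following property. Starting from the operating point, for every locally Lipschitz $\rho$ with $\rho(0)=0$ and every $t$ with $\|\rho\|_t\le\varepsilon_0$,
\begin{equation}\label{track}
\begin{split}
|\omega(t)|&\le\gamma\|\dot\rho\|_t+\varpi(\|\rho\|_t),\\
|L\tilde\theta(t)+B\rho(t)|&\le\tau\|\dot\rho\|_t+\varpi(\|\rho\|_t).
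\end{split}
\end{equation}
Given machines, start at the operating point with $\delta_i(0)=\theta_i^*$ and $\dot\delta(0)\ne0$. The \emph{amplification} is
\[
\mathcal G=\limsup_{E(0)\to0}\ \sup_{t\ge0}E(t)/E(0).
\]
Solutions are required to have locally bounded $\omega$. The supremum counts as infinite if the solution does not exist for all $t$.
\end{definition}

\begin{lemma}\label{l1}
A smooth controller that implements $A$ and has a Hurwitz closed-loop Jacobian tracks $A$ with some constants.
\end{lemma}

\textit{Proof:} Write $f=Jx+G\rho+O(|x|^2+|\rho|^2)$. For small $\|\rho\|_t$, exponential stability gives $\|x\|_t=O(\|\rho\|_t)$. The variable $z=x+J^{-1}G\rho$ satisfies $z(0)=0$ and $\dot z=Jz+J^{-1}G\dot\rho+O(\|\rho\|_t^2)$. Thus $|z|\le K(\|\dot\rho\|_t+\|\rho\|_t^2)$. The angle part of $z$ is $\tilde\theta+H(0)\rho$, and $\omega$ is the angle part of $\dot x=Jz+O(\|\rho\|_t^2)$. This gives \eqref{track}. \done

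A linearized machine obeys $\tilde\theta_i=y_i(s)\rho_i$, where
\begin{equation}
y_i(s)=\frac1{b_i}+\frac1{m_is^2+d_is},\qquad Y(s)=\diag(y_i(s)).
\end{equation}

\begin{lemma}\label{l2}
(a) Let $b_0>0$ and $\im y_i^0<0$ for $i\in S$. There are machines with a common $b_i=b\le b_0$ and a point $s_0$ with $\re s_0>0$ such that $y_i(s_0)=y_i^0$ for all $i\in S$.

(b) For a smooth controller, suppose that some machines satisfy $\det(Y(s_0)+H(0)_S)=0$ with $\re s_0>0$. Rescaled by any sufficiently small $\Omega$, they make the operating point unstable.
\end{lemma}

\textit{Proof:} (a) Choose $0<b\le b_0$ with $1/b>\max_i\re y_i^0$. Then $q_i=1/(y_i^0-1/b)$ has $\re q_i<0<\im q_i$. For $s_0=\sigma+\jj$, the equation $m_is_0^2+d_is_0=q_i$ is a real linear system for $(m_i,d_i)$. At $\sigma=0$ its unique solution is $(-\re q_i,\im q_i)$. The solution remains positive for small $\sigma>0$.

(b) Put $s=\Omega w$. Every zero of $\det(Y(w)+H(\Omega w)_S)$ with $\re w>0$ gives an unstable eigenvalue $s$ of the joint linearization. As $\Omega\to0$, this function converges locally uniformly to $\det(Y(w)+H(0)_S)$. The limit vanishes at $s_0$, and it is not identically zero because it has a pole at $w=0$. Hurwitz's theorem completes the proof. \done

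\textit{Remark 1:} In both definitions, the power drawn by a new machine is dispatched like any other load. A controller that is told which part of the load is frequency independent, or that is given a model of each new machine, is outside this framework. So is an adaptive controller that slows down without limit and therefore has no finite $\tau$.

\section{Plug-and-Play Frequency Regulation}

\subsection{Reciprocity}
Call a real square matrix \emph{reciprocal} if a simultaneous permutation of rows and columns makes it block triangular, and each diagonal block $H_c$ has a positive diagonal matrix $V_c$ such that $H_cV_c$ is symmetric positive definite. Two lemmas lead to this property.

\begin{lemma}\label{l3}
Let $G(s)$ be a square rational matrix, analytic at $0$, with $\det G\not\equiv0$. If $G(0)$ has an eigenvalue outside $(0,\infty)$, then $\det(I+\mu s^2G(s))$ has a zero in $\re s>0$ for all large $\mu$.
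\end{lemma}

\textit{Proof:} By Puiseux's theorem, that eigenvalue is the limit of a branch $\lambda(s)$ of eigenvalues of $G(s)$ which is analytic on a small right half-disc. The branch is not identically zero, so $\lambda(s)=cs^q(1+o(1))$ with $c\neq0$ and $q\ge0$. Either $q>0$, or $q=0$ and $c\notin(0,\infty)$.

In both cases $1+cw^{2+q}$ has a zero with $\re w>0$. For $q>0$, the argument of $w^{2+q}$ covers an interval longer than $2\pi$. For $q=0$, we have $-1/c\notin(-\infty,0]$. With $s=\mu^{-1/(2+q)}w$, the function $1+\mu s^2\lambda(s)$ tends to $1+cw^{2+q}$ locally uniformly as $\mu\to\infty$. Apply Hurwitz's theorem. \done

The next lemma is a real case of \cite[Corollary 7.3]{aa}. We include a proof, whose first step is the Rayleigh inequality of \cite{br}.

\begin{lemma}\label{l4}
Let $G$ be real and irreducible. Suppose that $\Delta(y)=\det(\diag(y)+G)$ is nonzero whenever all $\im y_i<0$. Then $GV$ is symmetric for some positive diagonal $V$.
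\end{lemma}

\textit{Proof:} Write $R=(\diag(y)+G)^{-1}=Q/\Delta$. The entries of the adjugate $Q$ are real polynomials, affine in each variable.

Suppose that $R_{ij}R_{ji}=-c^2$, $c>0$, at a real point $y$, where $i\neq j$. Adding $t_i$ to $y_i$ and $t_j$ to $y_j$ multiplies $\Delta$ by
\[
(1+t_iR_{ii})(1+t_jR_{jj})+c^2t_it_j.
\]
This factor vanishes for $1/t_i=\jj c-R_{ii}$ and $1/t_j=\jj c-R_{jj}$, and both $t_i$ and $t_j$ then lie in the lower half-plane. For this $t_j$ and $t_i=0$, the factor equals $\jj ct_j\ne0$. The zero in $y_i$ is therefore simple, and it persists when the remaining coordinates move slightly into the lower half-plane. This contradicts the hypothesis. By continuity, $Q_{ij}Q_{ji}\ge0$ for all real $y$.

No $Q_{ij}$ is identically zero. To see this, expand $R_{ij}$ in powers of the $1/y_l$ as a sum over walks from $i$ to $j$ in the graph of $G$. The monomial of a shortest path is produced by that path alone.

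Fix all variables except $y_l$. Two real affine functions of $y_l$ with a nonnegative product are linearly dependent. Hence $\partial(Q_{ij}/Q_{ji})/\partial y_l=0$ for every $l$, and $R_{ij}=c_{ij}R_{ji}$ with constants $c_{ij}>0$, $c_{ii}=1$. Differentiating in $y_l$ gives $R_{il}R_{lj}=c_{ij}R_{jl}R_{li}$, so $c_{ij}=c_{il}c_{lj}$. With $v_i=c_{i1}$ we get $c_{ij}=v_i/v_j$, and $RV$ is symmetric for $V=\diag(v_i)$. Inverting shows that $V^{-1}G$, and hence $GV$, is symmetric. \done

\begin{theorem}\label{t1}
If a smooth controller is plug-and-play, then $H(0)$ is reciprocal. Conversely, suppose that every $p_i$ can be assigned directly and that $LH_0=B$ has a reciprocal solution $H_0$. Then a smooth plug-and-play controller implements $A$.
\end{theorem}

\textit{Proof:} Suppose first that $H(0)$ has an eigenvalue outside $(0,\infty)$. By Lemma \ref{l3}, $\det(I+\mu s^2H(s))$ has a zero in $\re s>0$ for some $\mu$. This function equals $1$ at $s=0$. Connect the same machine $(\mu,d,b)$ at every bus. As $d\to0$ and $b\to\infty$, $Y(s)^{-1}\to\mu s^2I$ locally uniformly. By Hurwitz's theorem some such machines cause instability. Thus a plug-and-play controller has all eigenvalues of $H(0)$ in $(0,\infty)$.

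By Lemma \ref{l2}, it also has $\det(\diag(y)+H(0))\ne0$ whenever all $\im y_i<0$. Put $H(0)$ in block triangular form with irreducible diagonal blocks $H_c$. The determinant factors over the blocks, so Lemma \ref{l4} makes each $H_cV_c$ symmetric. This matrix is congruent to $V_c^{-1/2}H_cV_c^{1/2}$, whose eigenvalues are positive. It is therefore positive definite.

For the converse, take $p=p^*+(L-H_0^{-1})\tilde\theta$. The linearized network becomes
\begin{equation}\label{lin}
M\ddot{\tilde\theta}+D\dot{\tilde\theta}+H_0^{-1}\tilde\theta=-\rho,
\end{equation}
so $H(0)=H_0$. With or without machines, the linearization is block triangular. In a diagonal block, divide the equations of bus $i$ and of its machine by the entry $v_i$ of $V_c$. The network stiffness becomes $(H_cV_c)^{-1}$. The block is then a mechanical system with symmetric positive semidefinite mass and symmetric positive definite damping and stiffness. Its eigenvalues lie in $\re s<0$. \done

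A controller \emph{holds a flow} if $c^TH(0)=0$, where $c\ne0$ is the gradient at $\theta^*$ of a line flow or of a combination of line flows. An area rule holds the export of area $\ell$. Indeed, if $e_\ell$ is the indicator vector of $\mathcal N_\ell$, then $c=Le_\ell\neq0$ and $c^TH(0)=e_\ell^TB=0$. A line regulated to its limit is another example.

\begin{corollary}\label{c1}
On any network, a smooth controller that holds a flow is not plug-and-play. Suppose also that $c$ is supported on a set $S$ of generator buses. Then replacing $M_i$ by $M_i+\mu$ for $i\in S$, with the controller unchanged, causes instability for all large $\mu$.
\end{corollary}

\textit{Proof:} The matrix $H(0)$ is singular, so it is not reciprocal. Extra inertia acts as the load $\rho_i=\mu\ddot\theta_i$. The zeros of $\det(I+\mu s^2H(s)_S)$ in $\re s>0$ are therefore eigenvalues of the modified system. The matrix $H(0)_S$ is singular. For $i\in S$, the load $\rho_i$ enters only the equation for $\dot\omega_i$, so $s^2H(s)_S\to M_S^{-1}$ as $s\to\infty$. Hence $\det H(s)_S\not\equiv0$, and Lemma \ref{l3} applies. \done

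\textit{Remark 2:} The controller of \cite{src} meets the schedules at every equilibrium, wherever the load is placed. Corollary \ref{c1} thus applies to it whenever its linearization converges exponentially at the nominal inertias. If the tie lines of an area end at generator buses, the robustness seen in its simulations cannot then extend to all inertias.

\subsection{A Speed Limit for Nonlinear Controllers}
The preceding proofs rely on a transfer matrix. A general controller has none, and it may also move all angles together in any way it likes. We now construct an unstable mode on which this common motion has no effect.

Call $\phi\in\mathbb C^n$ a \emph{flutter pattern} for $(L,B)$ if the vectors $g=L\phi$ and $h=B^T\phi$ satisfy
\begin{equation}\label{pat}
g\ne0,\qquad\im(\bar g_ih_i)>0\ \text{ whenever }g_i\ne0.
\end{equation}
A bus is a \emph{boundary bus} if it is an end of a tie line, and an \emph{interior bus} otherwise.

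\begin{lemma}\label{l5}
Fix $L$ and $k\ge2$ areas, each with at least two boundary buses and at least one interior bus. The area rule has a flutter pattern for all positive participation factors outside at most one hyperplane in the simplex of each area.
\end{lemma}

\textit{Proof:} Call $\xi$ harmonic at bus $i$ if $(L\xi)_i=0$. Values given on a set containing all boundary buses extend uniquely to a vector harmonic at the other buses. The extension is monotone in the data, and on each area it depends only on the data in that area. Write $\langle\xi\rangle_\ell=\sum_{i\in\mathcal N_\ell}a_i\xi_i$.

Fix an interior bus $i_\ell$ in each area. Fix a real $\xi$ that is harmonic at all interior buses and nonconstant on the boundary of each area. Exclude the participation factors for which $\xi_{i_\ell}=\langle\xi\rangle_\ell$. Since $\xi$ is nonconstant on $\mathcal N_\ell$, this removes at most a hyperplane.

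Choose a real $\phi^0$, constant on each area, such that $g^0=L\phi^0$ is nonzero at every boundary bus. This is possible because each such $g_i^0$ is a nonzero linear form in the $k$ constants. At interior buses $g_i^0=0$.

Let $\eta_i=\operatorname{sign}g_i^0$ at boundary buses, and let $\eta$ be harmonic at the interior buses other than the $i_\ell$. The average $\langle\eta\rangle_\ell$ is affine in $\eta_{i_\ell}$ with slope at least $a_{i_\ell}>0$. Choose $\eta_{i_\ell}$ to make it zero. Reversing the sign of $\xi$ on area $\ell$ if necessary, arrange that
\[
\Lambda_\ell=-(L\eta)_{i_\ell}\big(\xi_{i_\ell}-\langle\xi\rangle_\ell\big)\ge0.
\]
Put $\phi=\phi^0+\varepsilon(\xi+\jj\eta)$. Then $h_i=\varepsilon(\xi_i-\langle\xi\rangle_\ell+\jj\eta_i)$ on area $\ell$. At a boundary bus, $\im(\bar g_ih_i)=\varepsilon|g_i^0|+O(\varepsilon^2)$. At $i=i_\ell$ we have $g_i=\jj\varepsilon(L\eta)_i$ and $\im(\bar g_ih_i)=\varepsilon^2\Lambda_\ell$, which is positive unless $g_i=0$. At all other buses $g_i=0$. So \eqref{pat} holds for small $\varepsilon>0$. \done

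\begin{theorem}\label{t2}
Suppose that $(L,B)$ has a flutter pattern $\phi$, as it does under the conditions of Lemma \ref{l5}. For every $\gamma>0$ there are machines and a constant $c>0$, depending only on $L,B,\phi,\gamma$, with the following property. For all $\tau,\Omega>0$ and every controller that tracks $A$ with constants $\gamma,\tau$, the machines rescaled by $\Omega$ have amplification
\begin{equation}\label{limit}
\mathcal G\ge\frac{c}{(\tau\Omega)^2}.
\end{equation}
\end{theorem}

\textit{Proof:} Let $S=\{i:g_i\ne0\}$ and $y_i^0=-h_i/g_i$. By \eqref{pat}, $\im y_i^0<0$. Take the machines and $s_0$ from Lemma \ref{l2}(a) with $b\le1/(2\gamma)$, and rescale them by $\Omega$. Put $\nu_i=\dot\delta_i/\Omega$, $x_i=\theta_i-\delta_i$ and $\tilde\delta_i=\tilde\theta_i-x_i$. Then
\[
\dot{\tilde\delta}_i=\Omega\nu_i,\quad m_i\dot\nu_i=\Omega(\rho_i-d_i\nu_i),\quad\rho_i=b\sin x_i,
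\]
and $E_i=\frac12m_i\nu_i^2+b(1-\cos x_i)$. Define
\[
\chi=\sum_{i\in S}g_i\Big(\tilde\delta_i+\frac{m_i\nu_i}{m_is_0+d_i}\Big).
\]
Since $1/(m_is_0^2+d_is_0)=y_i^0-1/b$, differentiation gives
\[
\dot\chi=\Omega s_0\Big(\chi+\sum_{i\in S}g_i\big((y_i^0-1/b)\rho_i-\tilde\delta_i\big)\Big).
\]
Both $g$ and $\rho$ vanish outside $S$. Hence $\sum_{i\in S}g_iy_i^0\rho_i=-\phi^TB\rho$ and $\sum_{i\in S}g_i\tilde\theta_i=\phi^TL\tilde\theta$. We obtain the exact identity
\begin{equation}\label{chi}
\begin{split}
\dot\chi&=\Omega s_0(\chi+e),\\
e&=-\phi^T(L\tilde\theta+B\rho)+\sum\nolimits_{i\in S}g_i(x_i-\sin x_i).
\end{split}
\end{equation}
To first order, the controller can act on $\chi$ only by departing from its rule.

Suppose that $\mathcal G<C<\infty$. Start one machine, labelled $1$, with $\nu_1(0)=\varepsilon$, and the others at rest. For small $\varepsilon>0$ we have $E(t)\le Cm_1\varepsilon^2/2<2b$ for all $t$. By continuity $|x_i|<\pi$, and so
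\[
|\nu|,\ |x|,\ |\rho|\le K\sqrt C\,\varepsilon\qquad\text{for all }t.
\]
In this proof $K$ depends only on $L,B,\phi,\gamma$. Now $\dot\rho_i=b\cos x_i\,(\omega_i-\Omega\nu_i)$. The first inequality in \eqref{track} gives
\[
\|\dot\rho\|_t\le b\gamma\|\dot\rho\|_t+b\Omega\|\nu\|_t+b\,\varpi(\|\rho\|_t).
\]
As $b\gamma\le\frac12$, it follows that $\|\dot\rho\|_t\le K\Omega\sqrt C\varepsilon+o(\varepsilon)$, uniformly in $t$. The second inequality in \eqref{track} then yields
\[
\sup_t|e(t)|\le K\tau\Omega\sqrt C\,\varepsilon+o(\varepsilon).
\]
It also shows that $L\tilde\theta$, and hence $\chi$, is bounded. Since $\re s_0>0$, a bounded solution of \eqref{chi} satisfies
\[
\chi(0)=-\Omega s_0\int_0^\infty\exp(-\Omega s_0t)\,e(t)\,dt.
\]
Consequently
\[
\frac{|g_1|m_1\varepsilon}{|m_1s_0+d_1|}=|\chi(0)|\le\frac{|s_0|}{\re s_0}\sup_t|e(t)|.
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$ to get $1\le K\tau\Omega\sqrt C$. Letting $C$ decrease to $\mathcal G$ proves \eqref{limit}. \done

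\textit{Remark 3:} To keep the amplification below $C$, the time constant must satisfy $\tau\ge\sqrt{c/C}/\Omega$. Communication, actuator power and knowledge of the original network do not enter this bound. Moreover, \eqref{pat} survives small changes of $B$. Slightly relaxing the schedules therefore does not remove the obstruction.

\subsection{Admissible Dispatch Rules}
Rules obtained from costs or contracts do not refer to line parameters. It is natural to ask which of them can be used on every network.

\begin{theorem}\label{t3}
Let $A$ be an entrywise nonnegative dispatch rule with at least two positive off-diagonal entries in each column. Suppose that every $p_i$ can be assigned directly. The following statements are equivalent, where networks range over all connected networks on the $n$ buses with their operating points.

(a) $A$ is a pool rule.

(b) On every network, some smooth plug-and-play controller implements $A$.

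(c) On every network, some controller tracks $A$ and has amplification bounded uniformly over all machines.
\end{theorem}

\textit{Proof:} Assume (a), and for any $k_0>0$ take
\begin{equation}\label{pc}
\tilde p=(I-W^{-1})\big(P(\theta)-P(\theta^*)\big)-k_0W^{-1}aa^T\tilde\theta.
\end{equation}
For $W=I$ this is the gather-and-broadcast law of \cite{gb} with quadratic costs. The linearization is \eqref{lin} with $H_0=(L+k_0aa^T)^{-1}W$, which is reciprocal. The identity $(I-a1^T)(L+k_0aa^T)=L$ gives $LH_0=B$. The proof of Theorem \ref{t1} now gives (b), and Lemma \ref{l1} gives tracking. With machines, the function
\[
\mathcal V=U(\theta)+\tfrac12k_0(a^T\tilde\theta)^2+\tfrac12\sum_iw_iM_i\omega_i^2+\sum_{i\in S}w_iE_i
\]
is locally positive definite, and
\[
\dot{\mathcal V}=-\sum_iw_iD_i\omega_i^2-\sum_{i\in S}w_id_i\dot\delta_i^2\le0.
\]
Hence $\mathcal G\le\max_iw_i/\min_iw_i$, which proves (c).

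Next, each of (b) and (c) excludes flutter patterns for every $L$. For (c), let $\Omega\to0$ in Theorem \ref{t2}. For (b), define $S$ and $y^0$ as in its proof. Since $g^TH(0)=\phi^TB=h^T$, the restriction of $g$ to $S$ is a left null vector of $\diag(y^0)+H(0)_S$. Lemma \ref{l2} then gives instability.

It remains to derive (a) from the absence of flutter patterns. Take any three buses and label them $1,2,3$. For each other bus $m$, choose positive numbers $\pi_{m1},\pi_{m2},\pi_{m3}$ with sum one. For distinct $i,j\in\{1,2,3\}$ put
\[
\alpha_{ij}=A_{ij}+\sum\nolimits_{m>3}\pi_{mi}A_{mj}.
\]
The hypothesis on $A$ makes these numbers positive. We claim that they obey the cycle condition
\begin{equation}\label{kol}
\alpha_{31}\alpha_{12}\alpha_{23}=\alpha_{21}\alpha_{32}\alpha_{13},
\end{equation}
known for reversible Markov chains as Kolmogorov's criterion \cite{kelly}. If not, exchange labels $2$ and $3$ as needed so that the left side is larger. There are then $x_1,x_2,x_3>0$ with
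\begin{equation}\label{three}
x_3\alpha_{31}>x_2\alpha_{21},\ \ x_1\alpha_{12}>x_3\alpha_{32},\ \ x_2\alpha_{23}>x_1\alpha_{13}.
\end{equation}
Give the lines $(2,3),(3,1),(1,2)$ the weights $x_1,x_2,x_3$. Join each $m>3$ to each $i\le3$ with weight $\varepsilon\pi_{mi}$. Put $\phi_i=\exp(2\pi\jj i/3)$ for $i\le3$ and $\phi_m=\sum_{i\le3}\pi_{mi}\phi_i$. Then $g_m=0$ for $m>3$, while
\begin{align*}
g_1&=x_3(\phi_1-\phi_2)+x_2(\phi_1-\phi_3)+O(\varepsilon),\\
h_1&=\alpha_{21}(\phi_1-\phi_2)+\alpha_{31}(\phi_1-\phi_3).
\end{align*}
Thus $\im(\bar g_1h_1)=\frac{3\sqrt3}{2}(x_3\alpha_{31}-x_2\alpha_{21})+O(\varepsilon)$, and cyclically at buses $2$ and $3$. By \eqref{three}, $\phi$ is a flutter pattern for small $\varepsilon$. This contradiction proves \eqref{kol}.

Substitute $\pi_{m2}=1-\pi_{m1}-\pi_{m3}$. Then \eqref{kol} is a polynomial identity in the $\pi_{m1}$ and $\pi_{m3}$, with nonzero affine factors. The factors $\alpha_{31}$ and $\alpha_{32}$ involve only the $\pi_{m3}$. Each other factor is constant or involves some $\pi_{m1}$. By unique factorization, $\alpha_{31}$ and $\alpha_{32}$ are proportional polynomials. Since the three buses were arbitrary, for all $i\ne j$ there is $c_{ij}>0$ with
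\[
A_{mi}=c_{ij}A_{mj}\qquad\text{for all }m\notin\{i,j\}.
\]
The hypothesis on $A$ makes $c_{ij}$ unique. Now \eqref{kol} reads $c_{12}c_{23}c_{31}=1$ for every triple, so $c_{ij}=w_i/w_j$ with all $w_i>0$. The number $a_m=A_{mj}/w_j$ is therefore the same for all $j\ne m$. Rescale $w$ so that $1^Ta=1$. The matrices $B$ and $(I-a1^T)W$ agree off the diagonal and have zero column sums. They are equal. \done

\textit{Remark 4:} Within the class of Theorem \ref{t3}, the shares of two units in a load at a third bus must have a ratio that does not depend on where the load is. This excludes control areas, and also softer arrangements in which nearby units contribute more.

\subsection{Distributed Control under Local Bounds}
The multi-area objective becomes attainable when each machine takes part in the control and has a known inertia bound. In this subsection there are no extra machines \eqref{mach}, and $r$ is constant. As in \cite{src}, let
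\[
T_i\dot p_i=-p_i+u_i,
\]
with $T_i>0$ at generator buses and $T_i=0$ at load buses. Droop is included in $u_i$. Assume $0<\underline c_i\le F_i''\le\bar c_i$, and put $\psi_i=(F_i')^{-1}$.

Let $L_c$ be the Laplacian of an undirected communication graph whose components are the areas. Choose constants $\sigma_i$ with $\sum_{i\in\mathcal N_\ell}\sigma_i=P_{t_\ell}$. We drive a primal-dual layer of the kind used in \cite{mzl,lww} by a filtered local power balance:
\begin{equation}\label{ctrl}
\begin{split}
u_i&=\psi_i(\lambda_i)-\beta_i\omega_i,\\
\dot{\hat r}_i&=\kappa_i\big(p_i-P_i(\theta)-\hat r_i\big),\\
\dot\lambda&=\hat r+\sigma-\psi(\lambda)-L_cz,\qquad\dot z=L_c\lambda.
\end{split}
\end{equation}

\begin{theorem}\label{t4}
Suppose that the solution $p^*$ of \eqref{olfc} belongs to an operating point. Let $\kappa_i,\beta_i>0$ satisfy, at every bus,
\begin{equation}\label{gain}
\kappa_iT_i\le1,\qquad\frac{\bar c_i\kappa_i^2M_i^2}{4D_i}+\frac{\underline c_i^{-1}+\bar c_iD_i^2}{\beta_i}<1.
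\end{equation}
Then the operating point extends to an equilibrium under \eqref{ctrl} that is Lyapunov stable modulo a common angle shift. All solutions starting near it satisfy $\omega\to0$, $p\to p^*$ and $P(\theta)\to P(\theta^*)$. In particular, the schedules are restored.
\end{theorem}

\textit{Proof:} Take $\hat r^*=r$ and $\lambda_i^*=F_i'(p_i^*)$, which is constant on each area. Take $z^*$ with $L_cz^*=r+\sigma-p^*$. It exists because the right side sums to zero on each area. Put $\eta=\hat r-r$, $\tilde\psi=\psi(\lambda)-p^*$ and
\[
\mathcal V=U(\theta)+\tfrac12\sum_i\big(M_i\omega_i^2+T_i\tilde p_i^2/\beta_i+\tilde\lambda_i^2+\tilde z_i^2\big).
\]
Along solutions,
\begin{equation}\label{vd}
\dot{\mathcal V}=\sum_i\Big(-D_i\omega_i^2+\frac{\tilde p_i\tilde\psi_i-\tilde p_i^2}{\beta_i}+\tilde\lambda_i\eta_i-\tilde\lambda_i\tilde\psi_i\Big).
\end{equation}
Fix a bus and drop its index. Let $\varepsilon$ be the initial distance from the equilibrium, and let $\|\cdot\|_2$ be the $L^2$ norm on $[0,t]$. The swing and turbine equations give
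\[
\dot\eta+\kappa\eta=\kappa M\dot\omega+\kappa(D/\beta)\big(\tilde\psi-\tilde p-T\dot{\tilde p}\big).
\]
The filters $\kappa s/(s+\kappa)$, $\kappa/(s+\kappa)$ and $\kappa(1+Ts)/(s+\kappa)$ have gains $\kappa$, $1$ and $1$. Hence
\[
\|\eta\|_2\le\kappa M\|\omega\|_2+(D/\beta)\big(\|\tilde\psi\|_2+\|\tilde p\|_2\big)+K\varepsilon.
\]
Put $N=(\int_0^t\tilde\lambda\tilde\psi)^{1/2}$, $X=\underline c^{-1/2}$ and $Z=D\bar c^{1/2}$. The bounds on $F''$ give $\|\tilde\lambda\|_2\le\bar c^{1/2}N$ and $\|\tilde\psi\|_2\le XN$. The integral of this bus's term in \eqref{vd} is thus at most $K\varepsilon N$ plus
\begin{multline*}
-D\|\omega\|_2^2+\kappa M\bar c^{1/2}N\|\omega\|_2-N^2\\
+\beta^{-1}\big(-\|\tilde p\|_2^2+(X+Z)N\|\tilde p\|_2+XZN^2\big).
\end{multline*}
Complete the squares in $\|\omega\|_2$ and $\|\tilde p\|_2$. Since $(X+Z)^2/4+XZ\le X^2+Z^2$, condition \eqref{gain} makes this quadratic form negative definite. Summing over buses gives, for some $c>0$ and all $t$,
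\[
\mathcal V(t)+c\int_0^t\big(|\omega|^2+|\tilde p|^2+|\tilde\lambda|^2\big)\le K\varepsilon^2.
\]
For small $\varepsilon$, continuity keeps the angle differences in the region where $U$ is positive definite. All deviations appearing in $\mathcal V$ remain $O(\varepsilon)$. So do the load-bus frequencies, because $(D_i+\beta_i)\omega_i=\tilde\psi_i-P_i(\theta)+P_i(\theta^*)$. So does $\eta$, because $\eta_i-\kappa_iM_i\omega_i$ is the state of a stable filter driven by $\omega_i$. This proves stability.

The signals $\omega,\tilde p,\tilde\lambda$ are square integrable with bounded derivatives, so they tend to zero. At generator buses $\dot\omega_i$ is uniformly continuous, and Barbalat's lemma gives $\dot\omega_i\to0$. Then \eqref{model} gives $P(\theta)\to P(\theta^*)$. \done

\textit{Remark 5:} A bus can satisfy \eqref{gain} using only its own cost bounds, upper bounds on $M_i$ and $T_i$, and a positive interval containing $D_i$. It takes $\beta_i$ large and $\kappa_i$ small. No gain is shared across an area, a feature asked for in \cite[Remark 7]{src}.

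\section{Case Studies}
The following examples are computed analytically.

First, consider two identical single-generator areas joined by a line of weight $l$, under AGC $\dot p_i=-\kappa(P_i+\beta\omega_i)$. The angle difference has characteristic polynomial
\[
Ms^3+Ds^2+(2l+\kappa\beta)s+2\kappa l.
\]
It is Hurwitz exactly when $M<D/\kappa+D\beta/(2l)$. Every tuning fails at large inertia, as Corollary \ref{c1} requires.

Second, consider a ring of buses $0,\dots,8$ with unit weights. Take the areas $\{0,1,2\}$, $\{3,4,5\}$, $\{6,7,8\}$ with equal participation. Put $\phi_{3q}=\zeta^q$, where $\zeta=\exp(-2\pi\jj/3)$, and interpolate linearly around the ring. Then $g_{3q}=\zeta^q$, all other $g_i$ vanish, and
\[
h_{3q}/g_{3q}=(1-\zeta)/3=\tfrac12+\tfrac{\sqrt3}{6}\jj.
\]
Connect three machines $(m,d,1)$ at buses $0,3,6$. The equation $y_i(s)=-h_i/g_i$ becomes
\[
ms^2+ds+(9-\jj\sqrt3)/14=0.
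\]
It has a root in $\re s>0$ exactly when $m>42d^2$. Relative to the stiffness $9/14$, this means a damping ratio below $1/(6\sqrt3)\approx9.6\%$. By Lemma \ref{l2}(b), such machines destabilize any smooth implementation of the rule once they are slow enough. The obstruction therefore does not depend on nearly undamped machines or extreme line data.

Third, the 39-bus data in \cite{src} have $2.4\le F_i''\le4$, $0.8\le D_i\le1.2$, $M_i\le17$ and $T_i\le0.4$. Take $\beta_i=20$, which is the existing generator droop gain, and $\kappa_i=0.04$. The sum in \eqref{gain} is then below $0.89$ throughout these ranges, so Theorem \ref{t4} applies.

\section{Conclusion}
For the lossless structure-preserving model, smooth plug-and-play control requires a reciprocal steady-state response, and a tie-line schedule rules this out on every network. When a flutter pattern exists, no controller with a finite ramp-following error can bound the transients of all machines. Among the nonnegative rules of Theorem \ref{t3}, only a single pool avoids these obstructions on all networks. The harmful machines are slow compared with the controller, so the results do not imply that conventional AGC is unstable. They show that fast multi-area control needs information about the connected machines. When every bus takes part, local parameter bounds are enough for stability.

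\begin{thebibliography}{99}
\bibitem{src} L. Yang, T. Liu, Z. Tang, and D. J. Hill, ``Distributed optimal generation and load-side control for frequency regulation in power systems,'' arXiv:2002.07332, 2020.
\bibitem{zmd} C. Zhao, E. Mallada, and F. D\"orfler, ``Distributed frequency control for stability and economic dispatch in power networks,'' in \emph{Proc. Amer. Control Conf.}, 2015.
\bibitem{trip} S. Trip, M. B\"urger, and C. De Persis, ``An internal model approach to (optimal) frequency regulation in power grids with time-varying voltages,'' \emph{Automatica}, vol. 64, 2016.
\bibitem{gb} F. D\"orfler and S. Grammatico, ``Gather-and-broadcast frequency control in power systems,'' \emph{Automatica}, vol. 79, 2017.
\bibitem{mzl} E. Mallada, C. Zhao, and S. Low, ``Optimal load-side control for frequency regulation in smart grids,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{lww} M. Li, J. Watson, and I. Lestas, ``Distributed optimal secondary frequency control in power networks with delay independent stability,'' arXiv:2208.09687, 2022.
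\bibitem{kasis} A. Kasis, N. Monshizadeh, E. Devane, and I. Lestas, ``Stability and optimality of distributed secondary frequency control schemes in power networks,'' arXiv:1703.00532, 2017.
\bibitem{sp} J. W. Simpson-Porco, ``A dynamic stability and performance analysis of automatic generation control,'' arXiv:2007.01832, 2020.
\bibitem{pm} R. Pates and E. Mallada, ``Robust scale-free synthesis for frequency control in power systems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 6, 2019.
\bibitem{ch} J. E. Colgate and N. Hogan, ``Robust control of dynamically interacting systems,'' \emph{Int. J. Control}, vol. 48, 1988.
\bibitem{kv} S. Z. Khong and A. van der Schaft, ``The converse of the passivity and small-gain theorems for input-output maps,'' \emph{Automatica}, vol. 97, 2018.
\bibitem{kzl} S. Z. Khong, D. Zhao, and A. Lanzon, ``Converse negative imaginary theorems,'' arXiv:2306.02016, 2023.
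\bibitem{lp} A. Lanzon and I. R. Petersen, ``Stability robustness of a feedback interconnection of systems with negative imaginary frequency response,'' \emph{IEEE Trans. Autom. Control}, vol. 53, 2008.
\bibitem{zie} H. Ziegler, \emph{Principles of Structural Stability}. Blaisdell, 1968.
\bibitem{aa} A. Al Ahmadieh, ``The fiber of the principal minor map,'' arXiv:2309.00806, 2023.
\bibitem{br} P. Br\"and\'en, ``Polynomials with the half-plane property and matroid theory,'' \emph{Adv. Math.}, vol. 216, 2007.
\bibitem{kelly} F. P. Kelly, \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
\end{thebibliography}

\end{document}
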